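# A converse to the linear convergence of the conditional gradient method for convex linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Teboulle proved that the conditional gradient method solves the convex linear system $Mx=g$, $x\in S$, at a linear rate under Slater's condition. We ask whether this condition is necessary. We show that it is, for every compact convex set $S$, outside a set of right-hand sides of codimension two. For almost every $g$ on the boundary of $M(S)$, the method has a run whose residual is not even $o(1/k)$. Where this boundary has positive curvature, we find the exact worst-case asymptotics of the residual: it is $3R/(4k)$, with $R$ the largest principal radius of curvature. Finally, without Slater's condition, a linear rate that is uniform in the starting point is possible only at a vertex of $M(S)$.

**Key words:** Convex linear systems, Slater's condition, conditional gradient, lower bounds, exact rate of convergence

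**AMS Classification numbers:** 90C25, 90C60, 65K05, 52A20

## 1 Introduction

Let $S\subset\mathbb R^n$ be a compact convex set, let $M$ be an $m\times n$ matrix and let $g\in\mathbb R^m$. We study the convex linear system

$$(I)\quad\begin{cases}Mx=g\\ x\in S\end{cases}$$

through its least squares formulation

$$(OP)\quad \min\{\|Mx-g\|^2: x\in S\}.$$

Beck and Teboulle [2], building on Epelman and Freund [4], analyzed the conditional gradient method (CGM) with exact line search on (OP). They proved that the residual $v_k=g-Mx^k$ contracts by a fixed factor at every iteration, provided that (I) has a solution in the interior of $S$. This is Slater's condition, and they observed that it holds exactly when $g$ is interior to $H=M(S)$. Their theorem assumes nothing about the shape of $S$. It is natural to ask for a converse of the same generality: can a favorable shape of $S$ make up for the absence of a Slater point? Converses of this kind are known for alternating projections, see Luke, Teboulle and Thao [9].

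The shape of $S$ certainly matters. The function values, which in general are $O(1/k)$, are $O(1/k^2)$ on strongly convex sets (Garber and Hazan [5]) and $O(k^{-p/(p-1)})$ on $p$-uniformly convex sets (Kerdreux, d'Aspremont and Pokutta [8]). The lower bounds known to us, on the other hand, concern particular sets. Polytopes were treated by Canon and Cullum [3] and Wolfe [15]. The Euclidean ball was settled only recently by Halbey et al. [7]. They reduce CGM to an explicit planar recursion and run it backwards, which gives for each horizon a start with function values of order $1/k^2$. A start on the ball that serves all horizons, and examples on $\ell_p$ balls, were then found by Pokutta and by Zimmer et al.; see the accounts in [10, 11]. The oracle lower bounds of [6, 11] cover more algorithms, but use specially built sets whose dimension grows with the horizon.

Here the set is arbitrary and fixed. In Section 3 we prove that CGM has a sublinearly convergent run whenever $H$ has a unique supporting hyperplane at $g$, and we bound its speed by the local geometry of $H$. It follows that for every $S$ and almost every $g\in\partial H$, the function values cannot be guaranteed to be $o(1/k^2)$. We take from [7] the idea of constructing a run backwards. The new ingredient is a geometric description of backward steps, valid for every convex body, together with a rule for choosing among them. In Section 4 we determine the exact worst-case constant at points of positive curvature, in any dimension. Section 5 treats the remaining boundary points, for rates that are uniform in the starting point, as the rate in [2] is.

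All norms are Euclidean, and matrices carry the induced norm. We write $\operatorname{int}$, $\operatorname{ri}$ and $\partial$ for interior, relative interior and boundary, and $\angle(u,v)$ for the angle between two vectors. A convex body is strictly convex if its boundary contains no segment. A vector $u$ is an inner normal of a convex set $K$ at $w\in K$ if $w$ minimizes $\langle u,\cdot\rangle$ over $K$.

## 2 The residual iteration and preliminary results

The following is in force throughout.

**Assumption.** System (I) is feasible, $\operatorname{int}S\neq\emptyset$, and $M$ has rank $m\ge2$.

The set of residuals $K=g-H$ is then a convex body containing $0$. Since $\operatorname{int}H=M(\operatorname{int}S)$ [12, Theorem 6.6], Slater's condition fails exactly when $0\in\partial K$. In terms of residuals the method of [2] reads as follows.

**CGM in residual form**

Initialization: choose $v_0\in K$.

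General step: choose $w_k\in\operatorname{argmin}\{\langle v_k,w\rangle:w\in K\}$, and let $v_{k+1}=(1-\lambda_k)v_k+\lambda_kw_k$ be the point of least norm on the segment $[v_k,w_k]$.

We call any such sequence a *run*. We call $v_{k+1}$ a *successor* of $v_k$, and $v_k$ a *predecessor* of $v_{k+1}$. Choosing $x^0,p^k\in S$ with $v_0=g-Mx^0$ and $w_k=g-Mp^k$ turns a run into a sequence generated by CGM on (OP). If $v_0\in\operatorname{int}K$, one can take $x^0\in\operatorname{int}S$. As in [2], any minimizer $w_k$ is allowed. If $S$ is strictly convex, a run is determined by its starting point. The successor relation is closed, so termwise limits of runs are runs.

Consider one step from $v\ne0$ to $v^+$, with minimizer $w$ and step size $\lambda$. Put

$$\rho=\|v\|,\qquad u=v/\rho,\qquad \sigma=\sigma(u)=\max_{w'\in K}\langle -u,w'\rangle\ge0,\qquad w_\perp=w+\sigma u .$$

Then $w_\perp\perp u$ and $v-w=(\rho+\sigma)u-w_\perp$. Since $\langle v,w\rangle\le0$, we have $\|v-w\|\ge\|w\|$, and $v^+$ is the projection of $0$ on the line through $v$ and $w$. Hence $\|v^+\|=\rho\cos\theta$, where $\theta\in(0,\pi/2]$ satisfies

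$$\sin\theta=\frac{\rho+\sigma}{\|v-w\|},\qquad \lambda=\frac{\rho\sin^2\theta}{\rho+\sigma}.\tag{1}$$

If $w_\perp=0$ then $v^+=0$. Otherwise $\theta=\angle(v,v^+)$ and

$$\tan\theta=\frac{\rho+\sigma}{\|w_\perp\|},\qquad v^+=\rho\cos^2\theta\Big(u+\tan\theta\,\frac{w_\perp}{\|w_\perp\|}\Big).\tag{2}$$

Along a run we write $\rho_k$ and $\theta_k$. By (1), $\sin\theta_k\ge\rho_k/\operatorname{diam}K$, so every run converges to $0$.

Suppose that $0\in\partial K$. Let $T$ be the closed cone generated by $K$, and let $N=\{u:\langle u,w\rangle\ge0\ \ \forall w\in K\}$ be the cone of inner normals at $0$. These cones are dual to each other. We say that $g$ is

- *smooth* if $N$ is a ray,
- a *vertex* if $T$ contains no line,
- an *acute vertex* if $T\subset N$, that is, if $\langle h-g,h'-g\rangle\ge0$ for all $h,h'\in H$.

**Lemma 2.1** *Let $0\in\partial K$.*

*(i) If $C\subset\operatorname{int}T$ is compact, then $tC\subset\operatorname{int}K$ for all small $t>0$.*

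*(ii) The set $\operatorname{ri}N\cap\operatorname{int}T$ contains a unit vector.*

*Proof.* (i) The open sets $s\operatorname{int}K$ increase with $s>0$, and their union is $\operatorname{int}T$. One of them contains $C$.

(ii) If the two cones were disjoint, some $a\neq0$ would satisfy $\langle a,\cdot\rangle\ge0$ on $T$ and $\langle a,\cdot\rangle\le0$ on $N$. The first property gives $a\in N$, and the second then gives $\|a\|^2\le0$. So they intersect, and $0\notin\operatorname{int}T$. □

We now describe backward steps. For a nonzero $v^+\in\operatorname{int}K$, define the *slice*

$$\Sigma(v^+)=\{y\perp v^+:\ v^++y\in K\}.$$

A nonzero $y\in\Sigma(v^+)$ is *critical* if $\langle y,y'-y\rangle\le0$ for all $y'\in\Sigma(v^+)$. A point of largest norm in the slice is critical. So is a point of least norm on its relative boundary, since a supporting hyperplane there is tangent to the inscribed ball centered at $0$.

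**Lemma 2.2** *Let $y$ be a critical point of $\Sigma(v^+)$. Then $K$ has at $w=v^++y$ an inner normal*

$$u=\cos\theta\,\frac{v^+}{\|v^+\|}-\sin\theta\,\frac{y}{\|y\|},\qquad 0<\theta<\pi .$$

*If $\theta<\pi/2$ and $v=\|v^+\|u/\cos\theta$ belongs to $K$, then $v$ is a predecessor of $v^+$.*

*Proof.* The affine set $w+\{v^+,y\}^\perp$ misses $\operatorname{int}K$. Indeed, a common point could be moved in the direction $y$ within $K$, contradicting criticality. Hence this affine set lies in a hyperplane supporting $K$ [12, Theorem 11.2]. The inner unit normal $u$ of this hyperplane is in the span of $v^+$ and $y$, and $\langle u,-y\rangle=\langle u,v^+-w\rangle>0$ because $v^+$ is interior. This proves the first claim.

If $\theta<\pi/2$, then $w$ minimizes $\langle v,\cdot\rangle$ over $K$, and $v=v^+-\|v^+\|\tan\theta\;y/\|y\|$. Thus $v^+$ lies on $[v,w]$ and is orthogonal to that segment. □

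## 3 Sublinear rate of convergence analysis of CGM

Let $g$ be a smooth point of $\partial H$ and let $\nu$ be the unit vector in $N$, so that $T=\{w:\langle\nu,w\rangle\ge0\}$. For small $t\ge0$ define

$$\zeta(t)=\max\{r\ge0:\ t\nu+z\in K\ \text{ for all } z\perp\nu \text{ with } \|z\|\le r\}.$$

This is the radius of the largest disk in $K$ centered at $t\nu$ and parallel to the tangent hyperplane. Since $K$ is convex and closed, $\zeta$ is concave and continuous. By Lemma 2.1(i), $\zeta(t)/t\to\infty$ as $t\downarrow0$. Hence, if $\zeta(0)=0$, the nonincreasing right derivative $\zeta'(t)$ tends to $\infty$ as $t\downarrow0$.

Our main construction steps backwards through the *nearest* boundary point of each slice.

**Proposition 3.1** *Let $g$ be smooth and $\zeta(0)=0$. Then there is a run in $\operatorname{int}K$ such that $\|v_{k+1}\|/\|v_k\|\to1$ and*

$$k\ \ge\ \frac1{64}\int_{3\|v_k\|}^{3\|v_0\|}\zeta'(t)^2\,\frac{dt}{t}\qquad\forall k\ge0.\tag{3}$$

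*Proof.* Put $\beta(\rho)=4/\zeta'(3\rho)$. For small $\rho$ this function is positive, nondecreasing and right continuous, and it tends to $0$ with $\rho$. By Lemma 2.1(i) we can fix $\bar\rho>0$ such that $\zeta'(3\bar\rho)\ge16$ and

$$G:=\{v:\ 0<\|v\|\le\bar\rho,\ \ \angle(v,\nu)\le\beta(\|v\|)\}\subset\operatorname{int}K .$$

We claim that every $v^+\in G$ with $\rho:=\|v^+\|\le\bar\rho/2$ has a predecessor $v\in G$ with

$$\angle(v,v^+)\le2\beta(\rho)\le\tfrac12 .\tag{4}$$

Let $y$ be a point of least norm on the relative boundary of $\Sigma(v^+)$. Put $d=\|y\|$ and $w=v^++y$. We first show that

$$d\le\zeta(2\rho)+2\rho.\tag{5}$$

The disk $\Delta=v^++\{y'\perp v^+:\|y'\|\le d\}$ lies in $K$. On $\Delta$ the height $\langle\nu,\cdot\rangle$ is nonnegative, and it is at most $\rho$ at the center. By symmetry, it differs from its central value by at most $\rho$, and so lies in $[0,2\rho]$.

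Suppose that (5) fails. The orthogonal projection of $\Delta$ on $\nu^\perp$ is an ellipsoid with center of norm at most $\rho$ and semi-axes at least $d-\rho$. It therefore contains the ball of radius $d-2\rho$ about $0$. Put $r=\min\{d-2\rho,\zeta(3\rho)\}>\zeta(2\rho)$. For each $z\perp\nu$ with $\|z\|\le r$, the set $K$ contains $z+t\nu$ for some $t\le2\rho$, and it also contains $z+3\rho\nu$. Hence it contains $z+2\rho\nu$. This gives $\zeta(2\rho)\ge r$, a contradiction, and (5) is proved.

Let $u$ be the inner normal at $w$ given by Lemma 2.2. Write $u=\cos\phi\,\nu+\sin\phi\,e$, with $\phi\in[0,\pi]$ and a unit vector $e\perp\nu$. The point $3\rho\nu-\zeta(3\rho)e$ belongs to $K$, and $\|w\|\le\zeta(2\rho)+3\rho$ by (5). Comparing the values of $\langle u,\cdot\rangle$ at this point and at $w$, and using concavity of $\zeta$, we obtain

$$\big(3\rho-\langle\nu,w\rangle\big)\cos\phi\ \ge\ \big(\zeta(3\rho)-\|w\|\big)\sin\phi\ \ge\ \rho\big(\zeta'(3\rho)-3\big)\sin\phi .$$

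Since $w\in\Delta$, the first factor on the left lies in $[\rho,3\rho]$. Therefore $\phi<\pi/2$ and

$$\phi\le\tan\phi\le\frac{3}{\zeta'(3\rho)-3}\le\beta(\rho).$$

It follows that $\theta=\angle(u,v^+)\le2\beta(\rho)\le1/2$. The point $v=\rho u/\cos\theta$ has norm in $[\rho,2\rho]$, so it belongs to $G$. By Lemma 2.2 it is a predecessor of $v^+$, which proves the claim.

Now start at $\varepsilon\nu$, with $\varepsilon>0$ small, and take such predecessors until the norm exceeds $\bar\rho/2$. This takes finitely many steps, because $\sin\theta\ge\varepsilon/\operatorname{diam}K$ at each of them. Read forwards, these points form an initial segment of a run in $G$. It starts with norm in $(\bar\rho/2,\bar\rho]$, ends with norm $\varepsilon$, and loses at most a factor $2$ per step. Its length thus tends to infinity as $\varepsilon\downarrow0$.

A diagonal subsequence of these segments converges termwise to an infinite run with nonzero terms. As $\beta$ is upper semicontinuous, this run stays in $G$ and satisfies (4), that is,

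$$\theta_k\le 8/\zeta'(3\rho_{k+1})\le 1/2 .$$

In particular $\rho_{k+1}/\rho_k=\cos\theta_k\to1$. Since $-\ln\cos\theta\le\theta^2$ on $[0,1/2]$,

$$\int_{3\rho_{k+1}}^{3\rho_k}\zeta'(t)^2\,\frac{dt}t\le\zeta'(3\rho_{k+1})^2\,\theta_k^2\le64 ,$$

and summation gives (3). □

The case $\zeta(0)>0$, in which $g$ lies inside a facet of $H$, is the classical zigzagging of [3, 15]. A proof that does not assume polyhedrality is given in the appendix.

**Proposition 3.2** *Let $g$ be smooth and $\zeta(0)>0$. Then there is a run starting in $\operatorname{int}K$ with $\|v_{k+1}\|/\|v_k\|\to1$ and $\liminf\sqrt k\,\|v_k\|>0$.*

Combining the two propositions with [2, Proposition 3.2] gives the converse.

**Corollary 3.1** *Suppose that $g$ is an interior point or a smooth boundary point of $H$. Then every run satisfies $\limsup\|v_k\|^{1/k}<1$ if and only if Slater's condition holds.*

The right-hand sides excluded here form a set of Hausdorff dimension at most $m-2$, by the theorem of Anderson and Klee [1]. We next turn (3) into explicit rates.

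**Corollary 3.2** *Let $g$ be smooth, let $0<\alpha<1$, and put $\gamma=1/(2-2\alpha)$. The run of Proposition 3.1 or 3.2 has the following properties.*

*(i) If $\limsup_{t\downarrow0}\zeta(t)/t^\alpha>0$, then $\limsup k^\gamma\|v_k\|>0$.*

*(ii) If $c_1t^\alpha\le\zeta(t)\le c_2t^\alpha$ for small $t$, with $c_1>0$, then $\liminf k^\gamma\|v_k\|>0$.*

*Proof.* Since $\gamma>1/2$, Proposition 3.2 settles the case $\zeta(0)>0$. Let $\zeta(0)=0$. For $3\rho_k\le a<a'\le3\rho_0$, the Cauchy–Schwarz inequality and (3) give

$$\zeta(a')-\zeta(a)\le\Big(64k\int_a^{a'}t\,dt\Big)^{1/2}\le6a'\sqrt k.\tag{6}$$

(i) Suppose that $\rho_k=o(k^{-\gamma})$. The first $k$ with $3\rho_k\le a$ is then $o(a^{-1/\gamma})$ as $a\downarrow0$, and (6) gives $\zeta(2a)-\zeta(a)=o(a^\alpha)$. Summing over $a=t/2,t/4,\dots$ yields $\zeta(t)=o(t^\alpha)$, a contradiction.

(ii) Define $\ell>1$ by $c_1\ell^\alpha=2c_2$. For large $k$, apply (6) with $a=3\rho_k$ and $a'=\ell a$. This gives $c_2a^\alpha\le6\ell a\sqrt k$, which is the claim. □

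Near $0$, the body $K$ is an epigraph $\{z+t\nu:\ z\perp\nu,\ t\ge b(z)\}$ of a convex function $b$. By Alexandrov's theorem (see [13, Sections 2.5 and 2.6]), almost every $g\in\partial H$, with respect to surface measure, is smooth and admits an expansion

$$b(z)=\tfrac12\langle Qz,z\rangle+o(\|z\|^2)\tag{7}$$

with $Q$ positive semidefinite on $\nu^\perp$. The eigenvalues of $Q$ are the principal curvatures of $\partial H$ at $g$. Under (7) we have $\zeta(t)\ge c_1\sqrt t$ for small $t$. If $Q\ne0$, we also have $\zeta(t)\le c_2\sqrt t$. Taking $\alpha=1/2$ in Corollary 3.2 proves the following.

**Corollary 3.3** *For every $S$ and $M$, and almost every $g\in\partial H$, there is a run with $\limsup k\|v_k\|>0$. Whenever (7) holds with $Q\neq0$, there is a run with $\liminf k\|v_k\|>0$.*

**Remark 3.1** (a) The lower bound of order $1/k^2$ for the function values, proved in [7] for the ball, thus needs neither symmetry nor strong convexity. One nonzero principal curvature at $g$ is enough. At a pole of an $\ell_p$ ball, $\zeta(t)$ is of order $t^{1/p}$, and Corollary 3.2(ii) recovers the exponent $p/(p-1)$ of the examples described in [10, 11].

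(b) Only the body $K$ enters the arguments. If $S$ has empty interior, as in the conic systems of [2, 4], one works in the span of $K$, assumed of dimension at least two, and states Slater's condition with $\operatorname{ri}S$.

## 4 The exact rate at points of positive curvature

In this section $g$ is smooth and (7) holds with $Q$ positive definite. Put $A=Q^{-1}$ and let $R=\|A\|$ be the largest principal radius of curvature. For $v=z+t\nu$ with $z\perp\nu$ and $t>0$, define the rescaled slope $\eta(v)=z/(t\sqrt{\|v\|})$. For nonzero $\eta\perp\nu$ define

$$F(\eta)=\eta-\frac{1+\frac12\langle A\eta,\eta\rangle}{\|A\eta\|^2}\,A\eta .$$

**Lemma 4.1** *Consider a sequence of nonzero points $v\in K$ tending to $0$, with arbitrary successors $v^+$, and put $\delta=1/\|v^+\|-1/\|v\|$.*

*(i) If $\delta$ stays bounded, then $\eta(v)$ eventually stays in a compact subset of $\nu^\perp\setminus\{0\}$.*

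*(ii) If $\eta(v)\to\bar\eta\ne0$, then $\eta(v^+)\to F(\bar\eta)$ and $\delta\to\frac12\|F(\bar\eta)-\bar\eta\|^2$.*

*Proof.* We have $\delta=(\sec\theta-1)/\rho$. In case (i) this gives $\theta=O(\sqrt\rho)$, so $\sigma(u)\to0$ by (1), and hence $u\to\nu$. In case (ii), $u\to\nu$ is immediate. Since $K\cap\nu^\perp=\{0\}$, in both cases $w\to0$.

Write $\eta=\eta(v)$ and $w=z+b(z)\nu$. The vector $u$ is proportional to $\nu+\sqrt\rho\,\eta$, so $-\sqrt\rho\,\eta$ is a subgradient of $b$ at $z$. Every such subgradient equals $Qz+o(\|z\|)$. This follows from the convergence of subdifferentials [12, Theorem 24.5], applied to the convex functions $b(s\,\cdot)/s^2$ as $s\downarrow0$. Using also $\sqrt\rho\,\eta\to0$, we get

$$\sigma=\rho\big(\tfrac12\langle A\eta,\eta\rangle+o(\|\eta\|^2)\big),\qquad w_\perp=-\sqrt\rho\,\big(A\eta+o(\|\eta\|)\big).$$

If $\eta=0$ then $v^+=0$, which is excluded in case (i). Otherwise (2) gives

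$$\tan\theta=(1+o(1))\sqrt\rho\ \frac{1+\frac12\langle A\eta,\eta\rangle}{\|A\eta\|}.$$

The last fraction tends to infinity when $\eta\to0$ or $\|\eta\|\to\infty$, which proves (i). It equals $\|F(\eta)-\eta\|$, which gives the limit of $\delta$ in (ii). Finally, in case (ii), (2) shows that $v^+$ is proportional to $\nu+\sqrt\rho\,(F(\bar\eta)+o(1))$, and $\|v^+\|/\rho\to1$. □

**Proposition 4.1** *Every run satisfies $\limsup k\|v_k\|\le\frac34R$, and there is a run starting in $\operatorname{int}K$ with*

$$\lim_{k\to\infty}k\|v_k\|=\tfrac34R .$$

*Proof. The upper bound.* Write $X(\eta)=\langle A\eta,\eta\rangle$. If $\eta'=F(\eta)$, then $X(\eta)-2\langle A\eta,\eta'\rangle=2$. Consequently

$$R\|\eta'-\eta\|^2\ge X(\eta'-\eta)=2+X(\eta'),\qquad 2X(\eta)+X(\eta')\ge2.\tag{8}$$

Take a run that does not terminate, and let $\delta_k=1/\rho_{k+1}-1/\rho_k$. We claim that $\liminf(2\delta_k+\delta_{k+1})\ge4/R$.

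Consider a subsequence along which $2\delta_k+\delta_{k+1}$ has a finite limit. By Lemma 4.1 we may assume that $\eta(v_k)\to\eta_0\neq0$ and $\eta(v_{k+1})\to\eta_1=F(\eta_0)\ne0$. With $\eta_2=F(\eta_1)$, the limit equals

$$\|\eta_1-\eta_0\|^2+\tfrac12\|\eta_2-\eta_1\|^2\ \overset{(8)}{\ge}\ \frac{6+2X(\eta_1)+X(\eta_2)}{2R}\ \overset{(8)}{\ge}\ \frac4R .$$

This proves the claim. Since $\sum_{j<k}(2\delta_j+\delta_{j+1})\le3/\rho_{k+1}$, the upper bound follows.

*A run that attains it.* We use a shooting argument in the manner of Ważewski [14]. Let $E$ be the eigenspace of $A$ for the eigenvalue $R$, let $\eta_E$ be the projection of $\eta$ on $E$, and put

$$s=\sqrt R\,\|\eta_E\|,\qquad \chi=s-\sqrt{2/3},\qquad\psi=\|\eta-\eta_E\| .$$

Near the sphere $\{\chi=\psi=0\}$ we have $F(\eta)=(I-\tau A)\eta$, where $\tau R=s^{-2}+\frac12+O(\psi^2)$ is close to $2$. Thus $F$ replaces $s$ by $1/s-s/2+O(\psi^2)$. The function $1/s-s/2$ fixes $\sqrt{2/3}$ and has derivative $-2$ there. The other eigenvalues $a\in(0,R)$ of $A$ satisfy $|1-\tau a|\le\mu$ near the sphere, for some $\mu<1$.

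Let $\varepsilon>0$ be small enough and let $U=\{\eta:|\chi|\le\varepsilon,\ \psi\le\varepsilon\}$. Write $\chi_k,\psi_k$ for the values at $\eta(v_k)$. By the preceding computation, Lemma 4.1(ii) and compactness of $U$, whenever $\eta(v_k)\in U$ and $\rho_k$ is small,

$$|\chi_{k+1}+2\chi_k|\le\tfrac18(|\chi_k|+\psi_k)+\omega(\rho_k),\qquad\psi_{k+1}\le\mu\psi_k+\omega(\rho_k).\tag{9}$$

Here $\omega$ is nondecreasing and $\omega(0+)=0$. Fix a small $\rho_0$ with $\omega(\rho_0)\le\varepsilon\min\{\frac14,1-\mu\}$. For $\rho_k\le\rho_0$ and $\eta(v_k)\in U$, (9) gives $\psi_{k+1}\le\varepsilon$ and

$$|\chi_k|\ge\varepsilon/2\quad\Longrightarrow\quad|\chi_{k+1}|\ge\varepsilon/2\ \text{ and }\ \chi_k\chi_{k+1}<0.\tag{10}$$

Consider the arc of points $v_0$ of norm $\rho_0$ for which $\eta(v_0)$ lies on a fixed ray of $E$ and $|\chi_0|\le\varepsilon$. It lies in $\operatorname{int}K$ by Lemma 2.1(i). Let $\Omega\subset K^{\mathbb N}$ be the set of runs starting on this arc.

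The set $\Omega$ is connected. Indeed, the successors of a point form a continuous image of a convex set. The set $\Omega_k$ of initial segments $(v_0,\dots,v_k)$ is therefore compact and projects onto $\Omega_{k-1}$ with connected fibers, so it is connected by induction. Then $\Omega$ is the decreasing intersection of the compact connected sets $\Omega_k\times K\times K\times\cdots$.

Suppose that along every run in $\Omega$ the point $\eta(v_k)$ leaves $U$. At the first exit time $\kappa$ we have $|\chi_\kappa|>\varepsilon$. Label the run by the sign of $(-1)^\kappa\chi_\kappa$. By (10), this is also the sign of $(-1)^j\chi_j$ for every $j\le\kappa$ with $|\chi_j|\ge\varepsilon/2$.

Any sufficiently close run exits at some time $j\le\kappa$. At that time the original run has $|\chi_j|\ge\varepsilon/2$, with the same sign as the nearby run. So the label is locally constant on $\Omega$. But runs with $\chi_0=\varepsilon$ and $\chi_0=-\varepsilon$ have opposite labels, which contradicts connectedness.

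Hence some run has $\eta(v_k)\in U$ for all $k$. For this run, (9) gives $\psi_k\to0$ and then $\frac{15}8\limsup|\chi_k|\le\limsup|\chi_k|$, so $\chi_k\to0$. On the sphere $\{\chi=\psi=0\}$ we have $F(\eta)=-\eta$ and $\|\eta\|^2=2/(3R)$. Lemma 4.1(ii) now gives $\delta_k\to4/(3R)$, that is, $k\rho_k\to3R/4$. □

For a linear system with a norm constraint, the constant can be read from the data.

**Corollary 4.1** *Let $S$ be the Euclidean unit ball and suppose that Slater's condition fails, that is, $g^T(MM^T)^{-1}g=1$. Then*

$$\max_{x^0\in S}\ \limsup_{k\to\infty}\ k\,\|g-Mx^k\|=\tfrac34\,\|MM^T-gg^T\|\,\|(MM^T)^{-1}g\| .$$

*Proof.* The set $H$ is an ellipsoid with support function $\|M^Tu\|$, and its outer unit normal at $g$ is proportional to $(MM^T)^{-1}g$. The principal radii of curvature are the nonzero eigenvalues of the Hessian of the support function at this normal [13, Section 2.5]. That Hessian equals $\|(MM^T)^{-1}g\|\,(MM^T-gg^T)$. □

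When $M=I$, the run of Proposition 4.1 has contraction factors $1-\frac43\|v_k\|+o(\|v_k\|)$, in agreement with the trajectories of [7]. The extension to ellipsoids in [7] is obtained by affine invariance, so that $H$ remains a ball. Proposition 4.1 allows any positively curved $H$, and it shows that no run is asymptotically slower.

## 5 Uniform linear rates

The estimate of [2] holds with the same constant for all starting points. For estimates of this kind we can also treat nonsmooth points. When Slater's condition fails, put

$$\Gamma_k=\sup\big\{\|v_k\|/\|v_0\|:\ \{v_j\}\text{ is a run with }v_0\in\operatorname{int}K\big\}.$$

If $\Gamma_k=1$ for all $k$, then no estimate $\|v_k\|\le C\tau^k\|v_0\|$ with $\tau<1$ holds for all runs.

**Proposition 5.1** *Suppose that Slater's condition fails.*

*(i) If $g$ is an acute vertex, then $\Gamma_1=0$. Otherwise $\Gamma_1=1$.*

*(ii) If $g$ is not an acute vertex and $S$ is strictly convex, then $\Gamma_k=1$ for all $k$.*

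*(iii) If $g$ is not a vertex, then $\Gamma_k=1$ for all $k$.*

*Proof.* (i) If $T\subset N$, then $v_0\in\operatorname{int}N$, so $w_0=0$ and $v_1=0$. Otherwise the connected set $\operatorname{int}T$ meets both $N$ and its complement, so it contains a unit vector $\nu\in\partial N$. Take a unit vector $u\in\operatorname{int}T\setminus N$ close to $\nu$, and a minimizer $w$ for $u$. Then $w\ne0$ and $\sigma(u)\le\langle\nu-u,w\rangle$. For small $\rho$ the point $\rho u$ is in $\operatorname{int}K$, and (1) gives $\sin\theta\le\rho/\|w\|+\|\nu-u\|$. This can be made arbitrarily small.

For the other two parts, fix a unit vector $\nu\in N\cap\operatorname{int}T$. Call $\{v^j\}$ a *$\nu$-sequence* if $v^j\to0$ and $v^j/\|v^j\|\to\nu$. Its terms are eventually in $\operatorname{int}K$, and we discard initial terms freely. It suffices to prove either of the following:

- every $\nu$-sequence has successors that form a $\nu$-sequence;
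- every $\nu$-sequence has predecessors that form a $\nu$-sequence.

Indeed, applying either statement $k$ times yields $k$ consecutive steps whose angles all tend to $0$.

The second statement holds if the slices of every $\nu$-sequence have critical points $y^j$ with

$$y^j\to0,\qquad\|y^j\|/\|v^j\|\to\infty.\tag{11}$$

To see this, consider a limit point $\cos\theta\,\nu-\sin\theta\,e$ of the normals given by Lemma 2.2. It lies in $N$, because $v^j+y^j\to0$. The unit vector $e\perp\nu$ is a limit of the directions of $y^j$, hence of those of $v^j+y^j\in K$, so $e\in T$. Taking the inner product with $e$ forces $\sin\theta=0$. Since $-\nu\notin N$, the normals converge to $\nu$, and Lemma 2.2 supplies the predecessors.

We also need long vectors in the slices. Fix $\Lambda>0$, and write $v^j=\rho u$ with $\|u\|=1$. For unit vectors $e\in T\cap\nu^\perp$ put $y_e=2\Lambda\rho\,(e-\langle e,u\rangle u)$. Then $(v^j+y_e)/\rho\to\nu+2\Lambda e\in\operatorname{int}T$, uniformly in $e$. By Lemma 2.1(i), for large $j$ and all such $e$,

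$$y_e\in\Sigma(v^j),\qquad\langle y_e,e\rangle\ge\Lambda\|v^j\|.\tag{12}$$

(ii) Take $\nu\in\partial N\cap\operatorname{int}T$ as in (i). A hyperplane supporting $N$ at $\nu$ provides a unit vector $e\in T\cap\nu^\perp$. Let $y^j$ be a point of largest norm in $\Sigma(v^j)$. By (12), $\|y^j\|/\|v^j\|\to\infty$. The limit points of $y^j$ lie in $K\cap\nu^\perp$, which is $\{0\}$ by strict convexity. Thus (11) holds.

(iii) Take $\nu\in\operatorname{ri}N\cap\operatorname{int}T$. Let $\Pi$ be the orthogonal projection on $L=T\cap(-T)=N^\perp\neq\{0\}$.

Suppose first that $K$ contains a ball of $L$ of radius $r>0$ about $0$. For unit vectors $u$ near $\nu$ we have $u-\Pi u\in N$, so every minimizer $w$ for $u$ satisfies

$$r\|\Pi u\|\le\sigma(u)\le\|\Pi u\|\,\|w\| .$$

If $\Pi u\neq0$, this gives $\|w\|\ge r$. If $\Pi u=0$, every point of $K\cap L$ is a minimizer, and we choose one of norm $r$. By (1), $\sin\theta\le(\rho+\sigma(u))/r\to0$ along any $\nu$-sequence, so the successors form a $\nu$-sequence.

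If $K$ contains no such ball, (11) follows from Lemma A.1 in the appendix, by letting $\Lambda\to\infty$ and $\varepsilon\to0$ slowly with $j$. □

For starting points in $\operatorname{int}S$, the one-step contraction of [2] therefore holds if and only if Slater's condition holds or $g$ is an acute vertex. In the second case CGM stops after one step. For strictly convex $S$, the same alternative characterizes every uniform linear rate.

**Remark 5.1** Our lower bounds concern the worst run. Typical starting points may behave better, as the experiments in [7] indicate. When $S$ is not strictly convex, the runs we construct may depend on how ties in the linear subproblem are broken. We do not know whether a single sublinearly convergent run exists at every boundary point that is neither smooth nor a vertex.

## A Appendix

**Proof of Proposition 3.2.** Put $r=\zeta(0)$. For nonzero $v\in K$ let $\phi=\angle(v,\nu)\le\pi/2$. As in the proof of Proposition 5.1(iii),

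$$r\sin\phi\le\sigma\le\|w\|\sin\phi ,$$

and we can always choose $\|w\|\ge r$. We show that with this choice the conditions

$$0<\rho\le r/20,\qquad\sin\phi\le8\rho/r\tag{13}$$

pass from $v$ to $v^+$. Write $\rho^+,\phi^+$ for the values at $v^+$. By (1) and (13), $\sin\theta\le\rho/r+\sin\phi\le9\rho/r$. In particular $\cos\theta\ge7/8$.

If $\sigma\le3\rho$, then $\sin\phi\le3\rho/r$ and $\sin\theta\le4\rho/r$. Hence $\sin\phi^+\le7\rho/r\le8\rho^+/r$.

If $\sigma>3\rho$, then $\lambda\le\frac14\sin^2\theta$ by (1). From $\langle\nu,v^+\rangle\ge(1-\lambda)\langle\nu,v\rangle$ we get

$$\cos^2\phi^+\ge\cos^2\phi\ \frac{1-\frac12\sin^2\theta}{1-\sin^2\theta}\ge\cos^2\phi\,\big(1+\tfrac12\sin^2\theta\big).$$

Since $\sin\phi\le2/5$, we have $\frac12\cos^2\phi\ge\sin^2\phi$. It follows that $\sin^2\phi^+\le\sin^2\phi\cos^2\theta$, and again $\sin\phi^+\le8\rho^+/r$.

Start at a small positive multiple of $\nu$. Then (13) holds at every iteration. Therefore $\theta_k\to0$ and $\rho_{k+1}^{-2}-\rho_k^{-2}=\tan^2\theta_k/\rho_k^2\le(11/r)^2$, which gives both claims. □

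**Lemma A.1** *In the setting of Proposition 5.1(iii), let $\nu\in\operatorname{ri}N\cap\operatorname{int}T$ be a unit vector, and suppose that $K\cap L$ is not a neighborhood of $0$ in $L$. Let $\{v^j\}$ be a $\nu$-sequence, let $\varepsilon>0$, and let $\Lambda$ be large enough. Then for all large $j$ the slice $\Sigma(v^j)$ has a critical point $y$ with $\Lambda\|v^j\|\le\|y\|\le\varepsilon$.*

*Proof.* The cone $N$ spans $L^\perp$ and $\nu\in\operatorname{ri}N$, so there is $c>0$ such that

$$\langle\nu,w\rangle\ge c\,\|w-\Pi w\|\qquad\forall w\in K.\tag{14}$$

In particular $K\cap\nu^\perp=K\cap L$. By hypothesis, there is a unit vector $e_0\in L$ with $\langle e_0,\cdot\rangle\le0$ on $K\cap L$. Let $\Lambda>2(1+c)/c$. Write $v^j=\rho u$, $\Sigma=\Sigma(v^j)$ and $Y=\{y\in\Sigma:\|y\|\ge\Lambda\rho\}$. For large $j$ the following three facts hold.

(a) *$\Pi$ maps $Y$ into $L\setminus\{0\}$.* If $y\in\Sigma$ and $\Pi y=0$, then (14) applied to $v^j+y$ gives $c(\|y\|-\rho)\le\rho+\|\nu-u\|\,\|y\|$. Once $\|\nu-u\|\le c/2$, this forces $\|y\|<\Lambda\rho$.

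(b) *If $y\in\Sigma$ and $\|y\|\ge\varepsilon$, then $\Pi y$ is not on the ray $\mathbb R_+e_0$.* If this failed for infinitely many $j$, a limit of such points would lie in $K\cap\nu^\perp=K\cap L$ and equal $te_0$ with $t\ge\varepsilon$. This contradicts the choice of $e_0$.

(c) *The map $e\mapsto y_e$ sends the unit sphere of $L$ into $Y$, and $e\mapsto\Pi y_e$ is homotopic in $L\setminus\{0\}$ to the inclusion.* This follows from (12), since $\langle\Pi y_e,e\rangle>0$.

Let $\Phi(y)$ be the point of $\Sigma$ nearest to $2y$. The map $\Phi:\Sigma\to\Sigma$ is continuous, and its nonzero fixed points are exactly the critical points. The projection inequality gives

$$\langle y,\Phi(y)-y\rangle\ge\|\Phi(y)-y\|^2 .$$

Hence the norm does not decrease along the segment from $y$ to $\Phi(y)$, and $\Phi$ maps $Y$ into $Y$ and is homotopic there to the identity.

Suppose that $\Phi$ has no fixed point on the compact set $\{y\in Y:\|y\|\le\varepsilon\}$. On this set $\Phi$ then increases $\|y\|^2$ by at least a fixed positive amount. So some iterate $\Phi^l$ maps $Y$ into $\{y\in Y:\|y\|>\varepsilon\}$.

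By (a) and (c), the inclusion of the unit sphere of $L$ into $L\setminus\{0\}$ is homotopic to $e\mapsto\Pi\Phi^l(y_e)$. By (b), the latter map takes its values in the star-shaped set $L\setminus\mathbb R_+e_0$, so it is homotopic to a constant. This is impossible, since a sphere is not contractible. □

## References

[1] Anderson RD, Klee VL (1952) Convex functions and upper semi-continuous collections. Duke Math. J. 19:349–357

[2] Beck A, Teboulle M (2004) A conditional gradient method with linear rate of convergence for solving convex linear systems. Math. Meth. Oper. Res. 59:235–247

[3] Canon MD, Cullum CD (1968) A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm. SIAM J. Control 6:509–516

[4] Epelman M, Freund RM (2000) Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. Math. Program. 88:451–485

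[5] Garber D, Hazan E (2015) Faster rates for the Frank-Wolfe method over strongly-convex sets. Proc. ICML, PMLR 37:541–549

[6] Grimmer B, Liu N (2026) Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608

[7] Halbey J, Deza D, Zimmer M, Roux C, Stellato B, Pokutta S (2026) Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378

[8] Kerdreux T, d'Aspremont A, Pokutta S (2021) Projection-free optimization on uniformly convex sets. Proc. AISTATS, PMLR 130:19–27

[9] Luke DR, Teboulle M, Thao NH (2020) Necessary conditions for linear convergence of iterated expansive, set-valued mappings. Math. Program. 180:1–31

[10] Pokutta S (2026) Frank-Wolfe beyond $1/t$ convergence. arXiv:2604.28006

[11] Pokutta S (2026) The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902

[12] Rockafellar RT (1970) Convex Analysis. Princeton University Press, Princeton, NJ

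[13] Schneider R (2014) Convex Bodies: The Brunn–Minkowski Theory. Cambridge University Press, Cambridge, second edition

[14] Ważewski T (1947) Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. Ann. Soc. Polon. Math. 20:279–313

[15] Wolfe P (1970) Convergence theory in nonlinear programming. In: Abadie J (ed) Integer and Nonlinear Programming. North-Holland, Amsterdam, pp 1–36
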